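# Optimal Shrinkage and the Exact Cost of the Pilot in Poisson Subsampling for Quasi-Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Poisson subsampling probabilities for quasi-likelihood estimation are proportional to absolute residuals. In practice the residuals come from a pilot of size $r_0$, and the probabilities are shrunk towards uniform by an amount $\varrho$. We determine how much shrinkage is needed and how much accuracy is lost when the residual has positive density at zero, as in linear, Gamma and Poisson regression. Without shrinkage, a subsample of expected size $r$ attains the optimal mean squared error if and only if $r_0/\log r\to\infty$, and its limit law at the boundary is not normal. With $\varrho=(r_0\log r_0)^{-1/2}$, the relative excess risk is an explicit multiple of $(\log r_0)/r_0$. Both the rate and the constant are locally minimax among all probabilities learned from the pilot. Refitting during a single scan reduces the excess to order $(\log r)^2/r$. We prove that this is the minimax order among all Poisson schemes that adapt to the retained data, and we find the exact constant under L-optimality.

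## 1 Introduction

When a data set is too large for an iterative fit, one can fit the model to a subsample instead. The accuracy of the result depends on how the subsample is drawn, and nonuniform probabilities can be much more efficient than uniform ones. Examples include leverage sampling (Ma et al., 2015), gradient-based sampling (Zhu, 2016), and probabilities that minimize an asymptotic variance (Wang et al., 2018; Ai et al., 2021). Yu et al. (2022) derived the A- and L-optimal probabilities for quasi-likelihood estimators under Poisson subsampling, in which each record is kept or dropped as it is read.

These probabilities are proportional to absolute residuals, which must be computed from a pilot estimate. A record lying almost on the pilot fit then has a tiny probability and, if selected, a huge weight. Ai et al. (2021) guard against this with a fixed threshold such as $10^{-6}$. Yu et al. (2022) mix in a fixed fraction $\varrho$ of uniform sampling, a defensive mixture in the sense of Hesterberg (1995), and find values near $0.25$ best in their simulations. With either device the limiting variance is that of the modified probabilities. This leaves two questions. How much shrinkage does a given pilot require? And how close to the optimal variance can any implementable probabilities come?

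The closest work is Wang and Xi (2026). They give a second-order expansion in which a pilot of size $r_0$ costs a constant multiple of $1/r_0$, and by pooling the two samples they obtain a relative excess risk of order $r^{-2/3}$. Their expansion assumes that the sampling rule is smooth in the parameter and bounded away from zero. Residual-based rules have these properties in logistic regression with bounded covariates. They do not have them for continuous responses, or for counts whose mean varies continuously across an integer.

The answer is different in these models. If a record has pilot residual $u$ and true residual $u+D$, its contribution to the variance contains the term $D^2/|u|$. The integral of this term diverges logarithmically at $u=0$. We establish the following consequences, with explicit constants $a$, $\kappa_0$ and $\kappa_*$.

1. The relative excess mean squared error (MSE) of the two-step estimator is asymptotically $(a\varrho^2+\mathcal X/r_0)\log\{1/(\varrho\vee r^{-1})\}$, where $\mathcal X$ is a Gaussian quadratic form with mean $\kappa_0$. This covers every sequence $\varrho\to0$, including $\varrho=0$.
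2. The minimax excess over all rules learned from the pilot is $\kappa_0(\log r_0)/(2r_0)$. The rule of Yu et al. (2022) attains it with $\varrho=(r_0\log r_0)^{-1/2}$.
3. If the rule may be updated from the retained records, the minimax excess under L-optimality is $\kappa_*(\log r)^2/(4r)$. Thus not knowing the parameter costs about $\kappa_*(\log r)^2/4$ records.

Sequential updating and a decreasing defensive component are familiar in adaptive importance sampling (Portier and Delyon, 2018; Delyon and Portier, 2021). Our sequential criterion is analogous to the Neyman regret of adaptive experiments (Dai et al., 2023), which can be made logarithmic when the optimal probabilities are bounded away from zero (Neopane et al., 2025). Our lower bounds use the van Trees inequality (Gill and Levit, 1995), summed over time as in Keskin and Zeevi (2014). Here it is also integrated over all scales of the residual, which produces the additional logarithm.

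Section 2 sets out the model and the risk. Sections 3 and 4 treat two-step and sequential subsampling, Section 5 gives examples, and Section 6 concludes. The proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Models and Assumptions

Let $Z_i=(x_i,y_i)$, $i=1,\dots,N$, be independent with law $P$, where $x_i\in\mathbb R^d$. We write $Pf=\int f\,dP$, holding fixed any estimates that appear in $f$. For a mean function $\psi$, put $e_b(z)=y-\psi(b^Tx)$. The target $\beta=\beta(P)$ solves $P(e_\beta x)=0$. It is the limit of the full-data quasi-likelihood estimator whether or not the mean model is correct. Write
$$e=e_\beta,\qquad \dot\psi=\dot\psi(\beta^Tx),\qquad \Sigma=P(\dot\psi\,xx^T).$$

The loss of an estimator $b$ is $\|L\Sigma(b-\beta)\|^2$. Under *A-optimality*, $L=\Sigma^{-1}$. Under *L-optimality*, $L$ is a known nonsingular matrix. The MV and MVc criteria of Yu et al. (2022) correspond to $L=\Sigma^{-1}$ and $L=I$. Put
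$$h(x)=\|Lx\|,\qquad \hbar(z)=|e(z)|\,h(x),\qquad A=P\hbar .$$

The first two assumptions concern a reference law $P_0$.

**Assumption 1.** The function $\psi$ is three times continuously differentiable with positive derivative. Under $P_0$, $\|x\|$ is bounded away from zero and infinity, $P_0(xx^T)$ is nonsingular, and $y$ has moments of all orders. The point $\beta$ is interior to a known compact convex set $\Lambda$.

**Assumption 2.** There is $u_0>0$ such that, for $\|b-\beta\|\le u_0$, the $P_0$-law of $(x,e_b)$ restricted to $|e_b|\le u_0$ has the form $\nu_{b,u}(dx)\,du$. The measures $\nu_{b,u}$ have uniformly bounded mass and converge weakly to a measure $\nu\ne0$ as $(b,u)\to(\beta,0)$.

**Assumption 3.** The nominal subsample size $r$ tends to infinity, and $N\ge r^{1+c_*}$ for a fixed $c_*\in(0,1/2)$.

The lower bound on $\|x\|$ holds whenever the model has an intercept. Assumption 2 says that the residual has positive density at zero. It does not require $y$ to be continuous; see Section 5.

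The following quantities are evaluated at $P_0$:
$$\Gamma=\frac2A\int h\,\dot\psi^2\,xx^T\,d\nu,\qquad a=2A\int h^{-1}\,d\nu,$$
$$W_0=\Sigma^{-1}P_0(e^2xx^T)\Sigma^{-1},\qquad W_*=A\,\Sigma^{-1}P_0(|e|\,xx^T/h)\,\Sigma^{-1},$$
$$\kappa_0=\operatorname{tr}(\Gamma W_0),\qquad \kappa_*=\operatorname{tr}(\Gamma W_*).$$
The positive definite matrices $W_0$ and $W_*$ are the asymptotic covariances under uniform and optimal subsampling. The constants $a,\kappa_0,\kappa_*$ are positive.

Minimax statements refer to the neighborhoods
$$\mathcal N_\varepsilon=\{P:\ |dP/dP_0-1|\le\varepsilon\}$$
for small $\varepsilon>0$. On these, $\beta,\Sigma,h,\hbar$ and $A$ depend on $P$. We write $o_\varepsilon(1)$ for a term that tends to zero, uniformly in $P\in\mathcal N_\varepsilon$, when first the sample size tends to infinity and then $\varepsilon\to0$.

### 2.2 Poisson Subsampling and Its Risk

> **Algorithm 1 (General scheme).** For $i=1,\dots,N$, choose a function $p_i$ with values in $(0,1]$ and draw $\delta_i\sim\text{Bernoulli}\{p_i(Z_i)\}$. The function may depend on the history $H_{i-1}$, which consists of $(\delta_j,\delta_jZ_j)_{j<i}$ and any external randomization.
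>
> *Estimation.* The fit to the first $n$ records uses the weights $w_i=\delta_i/\{np_i(Z_i)\}$. It is a measurable maximizer over $\Lambda$ of
> $$Q(b)=\sum_{i\le n} w_i\Big\{y_i\,b^Tx_i-\int_0^{b^Tx_i}\psi(v)\,dv\Big\}.\tag{1}$$
> The output $\tilde\beta$ is the fit with $n=N$.

The expected size, the MSE, and the MSE of the linear term of $\tilde\beta$ are
$$R=\sum_{i}E\,Pp_i,\qquad \mathrm{MSE}=E\|L\Sigma(\tilde\beta-\beta)\|^2,\qquad V=\frac1{N^2}\sum_iE\,P(\hbar^2/p_i).$$
The quantity $V$ is the population form of the criterion minimized by Yu et al. (2022). The Cauchy–Schwarz inequality gives $RV\ge A^2$, with equality for oracle probabilities proportional to $\hbar$. We therefore measure excess risk by $RV/A^2-1$ and $R\cdot\mathrm{MSE}/A^2-1$. If every $p_i$ is the same multiple of a fixed positive function $\phi$, the first of these equals
$$\mathcal E_P(\phi)=\frac{P\phi\cdot P(\hbar^2/\phi)}{A^2}-1 .\tag{2}$$

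Given a fit $b$ with weights $w_i$, let $\hat h=h$ under L-optimality. Under A-optimality let $\hat h(x)=\|\hat\Sigma^{-1}x\|$, where $\hat\Sigma=\sum_i w_i\dot\psi(b^Tx_i)x_ix_i^T$. The shrinkage rule of Yu et al. (2022) is
$$\phi(z)=(1-\varrho)\frac{|e_b(z)|\,\hat h(x)}{\hat\Psi}+\varrho,\qquad \hat\Psi=\sum_iw_i|e_b(Z_i)|\hat h(x_i),\qquad p=1\wedge\frac{r\phi}N .\tag{3}$$
We add a safeguard against degenerate fits. If the fit has nominal sample size $t$ and $\sup_{x\ne0}\hat h(x)/(\hat\Psi\|x\|)$ is undefined or exceeds $t$, we set $\phi\equiv1$.

## 3 Two-Step Poisson Subsampling

> **Algorithm 2 (Two-step scheme).** Set aside a pilot of $r_0$ further independent records. Fit it with weights $1/r_0$ to obtain $\tilde\beta_0$ and the rule (3). Run Algorithm 1 on $Z_1,\dots,Z_N$ with this rule.

### 3.1 The Effect of Shrinkage

In this subsection $P=P_0$ and $\Delta=\tilde\beta_0-\beta$. Both $R$ and $\mathrm{MSE}$ are conditional on the pilot.

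**Theorem 1.** *Suppose that Assumptions 1–3 hold, $r_0\to\infty$, $r_0\le r^{1-c_*}$ and $0\le\varrho\to0$. Under either criterion, Algorithm 2 satisfies*
$$\frac{R\cdot\mathrm{MSE}}{A^2}-1=\big\{a\varrho^2+\Delta^T\Gamma\Delta+o_P(\varrho^2+r_0^{-1})\big\}\log\frac1{\varrho\vee r^{-1}} .\tag{4}$$
*Moreover, $r_0\Delta^T\Gamma\Delta\to\xi^T\Gamma\xi$ in distribution, where $\xi\sim N(0,W_0)$. Hence the left side of (4) tends to zero in probability if and only if $\log\{1/(\varrho\vee r^{-1})\}=o(r_0)$.*

**Remark 1.** When $\varrho=0$, the criterion $V$ is typically infinite, so (4) cannot be read off from the usual variance formula. The MSE remains of nearly optimal order because a record with an enormous weight lies almost on the pilot fit. Such a record can pull the estimator only a distance of order $\|\Delta\|$. This is why the logarithm stops growing at $\varrho=1/r$.

Without shrinkage, the pilot must therefore be larger in order than $\log r$. The same threshold appears in the limit law.

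**Theorem 2.** *Under the conditions of Theorem 1, let $\varrho=0$ and $(\log r)/r_0\to\gamma\in[0,\infty)$. Then*
$$\sqrt r(\tilde\beta-\beta)\longrightarrow\{W_*+\gamma\,\Xi(\xi)\}^{1/2}\xi'$$
*in distribution, where $\xi\sim N(0,W_0)$ and $\xi'\sim N(0,I)$ are independent and*
$$\Xi(v)=A\,\Sigma^{-1}\Big\{\int(\dot\psi\,x^Tv)^2\,\frac{xx^T}{h}\,d\nu\Big\}\Sigma^{-1}.$$

**Remark 2.** For $\gamma>0$ the limit is a nondegenerate mixture of normal laws. Since $\operatorname{tr}\{L\Sigma\,\Xi(v)\Sigma L^T\}=A^2v^T\Gamma v/2$, it accounts for exactly half of the excess in (4). The other half comes from subsamples of vanishing probability.

### 3.2 Optimal Shrinkage

Replace $\Delta^T\Gamma\Delta$ in (4) by its asymptotic mean $\kappa_0/r_0$. The smallest value of the leading term is then asymptotic to $\kappa_0(\log r_0)/(2r_0)$. It is reached when $r_0\varrho^2\to0$ and $\log(1/\varrho)\sim\frac12\log r_0$.

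One might hope to remove the logarithm by smoothing the rule differently, or by using a better pilot estimator. The next theorem rules this out.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and consider either criterion.*

*(i) For every small $\varepsilon>0$ and every method of choosing a positive function $\phi$ from a pilot of size $r_0$,*
$$\liminf_{r_0\to\infty}\ \frac{r_0}{\log r_0}\sup_{P\in\mathcal N_\varepsilon}E\,\mathcal E_P(\phi)\ \ge\ \frac{\kappa_0}2 .$$

*(ii) The rule (3) with $\varrho=(r_0\log r_0)^{-1/2}$ satisfies*
$$E\,\mathcal E_P(\phi)=\Big\{\frac{\kappa_0}2+o_\varepsilon(1)\Big\}\frac{\log r_0}{r_0}.$$

**Remark 3.** This choice of $\varrho$ involves no unknown quantities. If the pilot is charged to the budget, the leading excess becomes $r_0/r+\kappa_0(\log r_0)/(2r_0)$. It is minimized at $r_0\sim\frac12(\kappa_0r\log r)^{1/2}$, where it corresponds to a loss of about $(\kappa_0r\log r)^{1/2}$ records.

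## 4 Sequential Poisson Subsampling

Because Poisson subsampling decides on one record at a time, the records already kept can serve as the pilot for those still to come.

> **Algorithm 3 (Sequential scheme).** For $k\ge1$, put
> $$t_k=\exp(\sqrt k),\qquad n_k=N\wedge\lceil Nt_k/r\rceil,\qquad \varrho_k=(t_k\log t_k)^{-1/2}.$$
> Use $p_i=r/N$ for $i\le n_1$. For $n_k<i\le n_{k+1}$, use the rule (3) with $\varrho=\varrho_k$, computed from the fit to the first $n_k$ records, whose nominal size is $t_k$. Output the fit to all $N$ records.

The algorithm reads the data once and refits the retained records about $(\log r)^2$ times. All expectations in this section are unconditional.

**Theorem 4.** *Under Assumptions 1–3, Algorithm 3 satisfies $R/r\to1$ and $\mathrm{MSE}=V+O\{r^{-2}(\log r)^{3/2}\}$, uniformly on $\mathcal N_\varepsilon$ for small $\varepsilon$. Under L-optimality,*
$$\frac{R\cdot\mathrm{MSE}}{A^2}-1=\Big\{\frac{\kappa_*}4+o_\varepsilon(1)\Big\}\frac{(\log r)^2}{r}.\tag{5}$$
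*Under A-optimality, the left side is $O\{(\log r)^2/r\}$. Both statements also hold with $V$ in place of $\mathrm{MSE}$.*

**Theorem 5.** *Suppose that Assumptions 1–3 hold, and fix a small $\varepsilon>0$. Under either criterion, every scheme of the form of Algorithm 1 with $\sup_{P\in\mathcal N_\varepsilon}|R/r-1|\to0$ satisfies*
$$\liminf_{r\to\infty}\ \frac r{(\log r)^2}\sup_{P\in\mathcal N_\varepsilon}\Big(\frac{RV}{A^2}-1\Big)\ \ge\ \frac{\kappa_*}4 .$$

**Remark 4.** An oracle needs $A^2/V$ records to reach the value $V$. Under L-optimality, the minimax number $R-A^2/V$ of additional records is therefore asymptotic to $\kappa_*(\log r)^2/4$. Under A-optimality the theorems determine the order but not the constant. In that case $\Sigma$ must also be learned, and our bound on the cost of doing so has the same order.

**Remark 5.** The full-data fit has MSE $O(1/N)$ about $\beta$, by Lemma S.2 below. It may therefore replace $\beta$ as the centering in Theorem 2. If $N\ge r^3$, the Cauchy–Schwarz inequality shows that it may also replace $\beta$ in the MSE on the left sides of (4) and (5).

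## 5 Examples

### 5.1 Continuous Responses

Suppose that the conditional density $f(u\mid x)$ of $e$ is bounded near $u=0$, uniformly in $x$, and is continuous and positive at $u=0$. Then Assumption 2 holds with $\nu(dx)=f(0\mid x)P_0(dx)$. This covers normal linear regression and Gamma regression.

For a concrete case, take a linear model with homoscedastic normal errors, an intercept, and $d-1$ independent symmetric $\pm1$ covariates. With $L=I$, direct calculation gives $a=2/\pi$, $\kappa_0=d$ and $\kappa_*=2d/\pi$. The leading relative excess risks are as follows.

| Scheme | Relative excess |
|---|---|
| Uniform subsampling | $\pi/2-1$ |
| Two-step, $\varrho=0$ | $\chi^2_d\,(\log r)/r_0$ |
| Two-step, $r_0^{-1/2}\ll\varrho\ll1$ | $(2/\pi)\,\varrho^2\log(1/\varrho)$ |
| Two-step, $\varrho=(r_0\log r_0)^{-1/2}$ | $\chi^2_d\,(\log r_0)/(2r_0)$ |
| Sequential | $d\,(\log r)^2/(2\pi r)$ |

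### 5.2 Count Responses

Consider Poisson regression with the log link and an intercept. Let the other covariates have a continuous positive density $f$ on a cube, and let at least two slopes be nonzero, one of them $\beta_j$.

For small $|u|$, the event $e_b=u$ means that $y=k$ and $b^Tx=\log(k-u)$ for one of finitely many integers $k\ge1$. Solving for $x_j$ shows that $(x_{-j},e_b)$ has density
$$\sum_k\frac{P_0(y=k\mid x)\,f(x)}{|b_j|\,(k-u)},$$
where each term is evaluated at the corresponding solution $x$. The terms are bounded and, for almost every $x_{-j}$, continuous at $(b,u)=(\beta,0)$. Hence Assumption 2 holds as soon as the mean equals a positive integer at an interior point of the cube.

In logistic regression with bounded covariates, by contrast, the residual is bounded away from zero and $\nu=0$.

## 6 Conclusion

Records with small residuals contribute almost nothing to the optimal variance, yet they determine the cost of learning the optimal probabilities. The shrinkage rule of Yu et al. (2022) minimizes this cost when $\varrho$ is slightly smaller than the standard error of the current fit.

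The results are asymptotic, and their leading terms dominate only by powers of a logarithm, so they do not identify the best $\varrho$ for a small pilot. The lower bounds concern the variance criterion of the inverse probability weighted estimator (1). They do not cover other estimators or schemes that retain summaries of discarded records. The exact sequential constant under A-optimality remains open.

---

# Supplementary Material

## S.1 Proofs

Throughout, $c$ and $C$ are positive constants that are uniform over $\mathcal N_\varepsilon$, and $\lesssim$ means inequality up to such a constant. We write $\|\cdot\|_j$ for the $L^j$ norm of a random quantity. A term is *negligible* at size $t$ if it is $O(t^{-j})$ for every $j$. By Assumption 1, the quantities $\beta,\Sigma,h$ and $A$ under $P\in\mathcal N_\varepsilon$ are within $O(\varepsilon)$ of their values under $P_0$.

For a positive function $q$, let $\mathcal D(q)=P\{(\hbar-q)^2/q\}$. Expanding the square gives
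$$A^2\mathcal E_P(q)=Pq\cdot\mathcal D(q)-(Pq-A)^2.\tag{S.1}$$

We use Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12). For martingale differences $\xi_i$ and $j\ge2$, it states that
$$E\Big|\sum_i\xi_i\Big|^j\le C_j\Big\{E\Big(\sum_iE_{i-1}\xi_i^2\Big)^{j/2}+\sum_iE|\xi_i|^j\Big\}.$$
With $p_i=r\phi_i/N$ and $t=rn/N$, it yields
$$\Big\|\sum_{i\le n}w_if(Z_i)-Pf\Big\|_j\lesssim t^{-1/2}\max_{i\le n}\big\|P(f^2/\phi_i)\big\|_{j/2}^{1/2}+t^{-1+1/j}\max_{i\le n}\big\{EP(|f|^j/\phi_i^{j-1})\big\}^{1/j}.\tag{S.2}$$

### S.1.1 Auxiliary Results

The first lemma evaluates the singular integral. Let $b,b'$ be close to $\beta(P_0)$, and let $h_1,h_2$ be functions of $x$ uniformly close to the function $h$ of $P_0$. For $\lambda,s\ge0$ with $m=\lambda\vee s\in(0,1/2]$, put
$$u=e_b,\qquad q=|u|h_1+\lambda,\qquad \hbar'=|e_{b'}|h_2,$$
$$\Delta=b-b',\qquad \omega=\sup|h_1-h_2|,\qquad P^sf=P_0(f\,1_{\{q\ge s\}}).$$

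**Lemma S.1.** *(a) For $v>0$ and $j\ge2$,*
$$P_0(q<v)\lesssim v,\qquad P^sq^{-1}\lesssim\log(1/m),\qquad P^sq^{-j}\lesssim m^{1-j}.$$
*Also $|e_{b'}|\lesssim q+\|\Delta\|$ and $|\hbar'-q|\lesssim\|\Delta\|+\lambda+\omega q$. Consequently,*
$$P^s\{(\hbar'-q)^2/q\}\lesssim(\|\Delta\|^2+\lambda^2)\log(1/m)+\omega^2.$$

*(b) Let $b,b'\to\beta$, let $h_1,h_2\to h$ uniformly, and let $m\to0$. For every continuous function $f$ of $x$,*
$$\frac{P^s(f\,1_{\{\pm u>0\}}/q)}{\log(1/m)}\longrightarrow\int\frac fh\,d\nu.\tag{S.3}$$
*Furthermore,*
$$P^s\frac{(\hbar'-q)^2}{q}=\big\{A\,\Delta^T\Gamma\Delta+a\lambda^2/A+o(\|\Delta\|^2+\lambda^2+\omega^2)\big\}\log(1/m).\tag{S.4}$$

*Proof.* Write $e_{b'}=u+D$, where $D(x)=\psi(b^Tx)-\psi(b'^Tx)$ satisfies $|D|\le C_1\|\Delta\|$. With $G=|u+D|-|u|$, we have
$$\hbar'-q=Gh_2-\lambda+|u|(h_2-h_1),\qquad |G|\le|D|.\tag{S.5}$$
Assumption 2 and $q\ge c|u|$ give $P_0(q<v)\lesssim v$. The negative moments follow by integrating this bound, since $q\ge m$ on $\{q\ge s\}$. The rest of (a) follows from (S.5).

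For (b), define the measure $d\mu=1_{\{q\ge s\}}\,dP_0/\{q\log(1/m)\}$, whose mass is bounded. Fix a large $K$ and a small $\eta$. The sets $\{|u|\le Km\}$ and $\{|u|\ge\eta\}$ have $\mu$-measure tending to zero. Between them, $q\ge s$ and $q=|u|h\{1+O(1/K)+o(1)\}$. Moreover, $\int_{Km}^\eta du/u\sim\log(1/m)$. Assumption 2 now gives (S.3) on letting $K\to\infty$ and $\eta\to0$.

We next integrate the square of (S.5) against $\mu$. Its last term has $L^2(\mu)$ norm $o(\omega)$, because $P_0(u^2/q)\lesssim1$.

For $|u|>C_1\|\Delta\|$ we have $G=D\operatorname{sign}(u)$. For $|u|<\eta\|\Delta\|$ we have $\big|G-|D|\big|\le2\eta\|\Delta\|$. The remaining set has $\mu$-measure $O\{\log(C_1/\eta)/\log(1/m)\}$, which tends to zero. Since $D=\dot\psi\,x^T\Delta+o(\|\Delta\|)$ uniformly in $x$, (S.3) gives
$$\int G^2h_2^2\,d\mu=2\int h(\dot\psi\,x^T\Delta)^2d\nu+o(\|\Delta\|^2)=A\,\Delta^T\Gamma\Delta+o(\|\Delta\|^2).$$
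Likewise, $\int\lambda^2d\mu=a\lambda^2/A+o(\lambda^2)$.

For the cross term, $\lambda\le q$ implies $\lambda\,\mu(|u|\le C_1\|\Delta\|)\lesssim\|\Delta\|/\log(1/m)$. Therefore
$$\lambda\int Gh_2\,d\mu=\lambda\int Dh_2\operatorname{sign}(u)\,d\mu+o(\|\Delta\|^2)=o(\lambda\|\Delta\|+\|\Delta\|^2),$$
because the two signs have the same limit in (S.3). This proves (S.4). ∎

For $P\in\mathcal N_\varepsilon$, we apply the lemma with $b'$ and $h_2$ equal to the $\beta$ and $h$ of $P$. Passing from $P_0$ to $P$ changes nonnegative integrals by a factor in $[1-\varepsilon,1+\varepsilon]$. Thus (a) continues to hold, and (S.4) holds with $o_\varepsilon$ in place of $o$.

The second lemma is deterministic. Let $F(z)$ list the entries of $ex$, $1$, $xx^T$, $\dot\psi\,xx^T$ and $\ddot\psi(\beta^Tx)x^{\otimes3}$. For arbitrary weights $w_i\ge0$, put
$$S=\sum_iw_ie(Z_i)x_i,\qquad Y=\sum_iw_iF(Z_i)-PF,\qquad\mathcal G=\Big\{\sum_iw_ix_ix_i^T\succeq c_0I\Big\},$$
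where $c_0$ is one quarter of the smallest eigenvalue of $P_0(xx^T)$. Then $S$ is the first block of $Y$, and $\mathcal G$ holds whenever $\|Y\|$ is small.

**Lemma S.2.** *Let $b$ maximize (1) over $\Lambda$.*

*(a) On $\mathcal G$, $\|b-b'\|\lesssim\|\sum_iw_ie_{b'}(Z_i)x_i\|$ for every $b'\in\Lambda$.*

*(b) If $\|Y\|\le c$, then $b-\beta=\Sigma^{-1}S+O(\|S\|\|Y\|)$.*

*(c) For each matrix $M$ of bounded norm there is a trilinear form $\mathcal T$, with bounded coefficients depending only on $M$ and $P$, such that*
$$\Big|\|M(b-\beta)\|^2-\|M\Sigma^{-1}S\|^2-\mathcal T(S,S,Y)\Big|\lesssim\|S\|^2\|Y\|^2+1_{\mathcal G^c}.$$

*Proof.* On $\mathcal G$, the function $Q$ is strongly concave on $\Lambda$. Hence
$$0\le Q(b)-Q(b')\le\nabla Q(b')^T(b-b')-c\|b-b'\|^2,$$
which gives (a).

If $\|Y\|\le c$, then $v=b-\beta=O(\|S\|)$ by (a), so $b$ is an interior point. Let $Y_2$ be the block of $Y$ corresponding to $\dot\psi\,xx^T$, and let $\Sigma_3=P(\ddot\psi\,x^{\otimes3})$. Expanding $\nabla Q(b)=0$ gives
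$$0=S-(\Sigma+Y_2)v-\tfrac12\Sigma_3[v,v]+O(\|Y\|\|v\|^2+\|v\|^3).$$
This proves (b). Substituting (b) back yields
$$\Sigma v=S-Y_2\Sigma^{-1}S-\tfrac12\Sigma_3[\Sigma^{-1}S,\Sigma^{-1}S]+O(\|S\|\|Y\|^2).$$
Multiplying by $M\Sigma^{-1}$ and taking squared norms proves (c) when $\|Y\|\le c$.

When $\|Y\|>c$, each of the three terms on the left of (c) separately obeys the bound, by (a) and the compactness of $\Lambda$. ∎

**Good fits.** For a fit $b$ of nominal size $t$, let $\Delta=b-\beta$ and $X=\sum_iw_i\hbar(Z_i)-A$. Call the fit *good* if $t$ exceeds a large constant and $\|Y\|+|X|\le t^{-1/10}$. For a good fit,
$$\sum_iw_i\lesssim1,\qquad \sup|e_b-e|\lesssim\|\Delta\|\lesssim\|S\|,\qquad \|\hat\Sigma-\Sigma\|\lesssim\|Y\|.$$
The safeguard is then inactive. The function $q=A\phi$ has the form in Lemma S.1, with $\lambda=A\varrho$ and $h_1=(1-\varrho)A\hat h/\hat\Psi$, and
$$\omega\lesssim\begin{cases}\varrho+|X|+\|S\|&\text{under L-optimality},\\ \varrho+|X|+\|Y\|&\text{under A-optimality}.\end{cases}\tag{S.6}$$

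For a good fit, the cap $p\le1$ in (3) acts only where $|y|\ge cr^{c_*}$. On that set every integrand below is bounded by a polynomial in $|y|$, with or without the cap. The cap therefore changes these integrals by amounts negligible at size $r$, and we suppress it.

For the pilot, Rosenthal's inequality gives $\|Y\|_j+\|X\|_j\lesssim r_0^{-1/2}$ for every $j$. So the pilot is good except with probability negligible at size $r_0$. Lemma S.2 and the central limit theorem give $\sqrt{r_0}\,\Delta\to N(0,W_0)$ under $P_0$. On $\mathcal N_\varepsilon$, Lemma S.2(c) with $M=\Gamma^{1/2}$ gives
$$r_0\,E\,\Delta^T\Gamma\Delta=\kappa_0+o_\varepsilon(1).\tag{S.7}$$

### S.1.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* It suffices to prove (4) along deterministic sequences of good pilots with $\|\Delta\|\lesssim r_0^{-1/2}$ and $\omega\lesssim\varrho+r_0^{-1/2}$. Write $e=u+D$ as in Lemma S.1. The weights are $w_i=A\delta_i/\{rq(Z_i)\}$.

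Fix $0<\eta<c_*/3$ and put $s=r^{-1+\eta}$. Call a record *light* if $q\ge s$ and *heavy* otherwise. A superscript $\circ$ indicates that the weights of heavy records have been set to zero.

*Step 1: light records.* Let
$$U=s+\Big\|\sum_iw_i^\circ u(Z_i)x_i-P^s(ux)\Big\|.$$
Let $T$ be the norm of $\sum_iw_i^\circ f(x_i)-P^sf$, where the bounded function $f$ lists $\sqrt{r_0}\,Dx$ and all blocks of $F$ except the first. Since $\|EY^\circ\|\lesssim P_0(q<s)\lesssim s$,
$$\|S^\circ\|\lesssim U+r_0^{-1/2}T,\qquad\|Y^\circ\|\lesssim U+T.$$
By (S.2) and Lemma S.1(a),
$$\|U\|_j\lesssim r^{-1/2}\ \text{ for all }j,\qquad ET^2\lesssim\frac{\log r}r,\qquad ET^4\lesssim\frac{(\log r)^2}{r^2}+\frac1{r^3s^2}\lesssim r^{-1-2\eta}.\tag{S.8}$$
In particular, the event $U^2>r^{-1+\eta}$ contributes negligibly to the expectations below. It follows that
$$E\|S^\circ\|^2\|Y^\circ\|^2\lesssim EU^4+EU^2T^2+r_0^{-1}ET^4\lesssim r^{-2+2\eta}+r_0^{-1}r^{-1-2\eta}.$$

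Consider next $E\,\mathcal T(S^\circ,S^\circ,Y^\circ)$. Centering its arguments changes it by $O(sr^{-1}\log r)$. Third moments of centered independent sums are additive, so the centered expression is at most a constant times
$$r^{-2}P^s\{e^2(1+|e|)/q^2\}+\frac{\log r}{Nr}\lesssim r^{-2}\Big(1+\frac1{r_0s}\Big)=r^{-2}+r_0^{-1}r^{-1-\eta}.$$

The complement of $\mathcal G^\circ$ has negligible probability. To see this, choose a constant $v>0$ with $P_0(xx^T1_{\{q\ge v\}})\succeq2c_0I$, and apply (S.2) to the entries of $xx^T1_{\{q\ge v\}}$.

Finally, $E\|LS^\circ\|^2=(A/r)P^s(\hbar^2/q)+O(s^2)$. Lemma S.2(c) with $M=L\Sigma$, together with $r_0\le r^{1-c_*}$, now gives
$$r\,\mathrm{MSE}^\circ=A\,P^s(\hbar^2/q)+o(r_0^{-1}).\tag{S.9}$$

*Step 2: heavy records.* There are none if $\lambda\ge s$, so suppose that $\lambda<s$. Let $n_s$ be the number of heavy records retained and $\Omega$ their total weight. Then
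$$En_s^2\lesssim rs^2=r^{-1+2\eta}.$$
Each heavy record has $w_i|u(Z_i)|\lesssim1/r$.

On $\mathcal G^\circ$, apply Lemma S.2(a) first with $b'=\beta$ and then with $b'=\tilde\beta_0$. Since $\|P^s(ux)\|\lesssim r_0^{-1/2}+s$, we obtain
$$\|\tilde\beta-\beta\|\lesssim U+\frac{n_s}r+\frac{T+\Omega}{\sqrt{r_0}},\qquad\|\tilde\beta-\tilde\beta_0\|\lesssim U+\frac{n_s}r+\frac1{\sqrt{r_0}}.$$
Using the first bound when $\Omega\le1$ and the second otherwise gives
$$\|\tilde\beta-\beta\|\lesssim U+\frac{n_s}r+\frac{T+(1\wedge\Omega)}{\sqrt{r_0}}.\tag{S.10}$$
The estimator $\tilde\beta^\circ$ obeys the same bound, and $\tilde\beta=\tilde\beta^\circ$ when $n_s=0$.

By (S.8), $E(U^2;n_s>0)\lesssim r^{-2+3\eta}$. The Cauchy–Schwarz inequality gives $E(T^2;n_s>0)\lesssim r^{-1}$. Also, $1\wedge\Omega$ is at most the sum of the independent variables $(1\wedge w_i)1_{\{q(Z_i)<s\}}$, and this sum has mean $O(s)$. Therefore
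$$E(1\wedge\Omega)^2\lesssim P_0\big[\min\{rq,(rq)^{-1}\}1_{\{q<s\}}\big]+s^2\lesssim\frac{1+\eta\log r}r,$$
with a constant independent of $\eta$. Combining these bounds with (S.10) yields
$$r\,|\mathrm{MSE}-\mathrm{MSE}^\circ|\le O(r_0^{-1})+C\eta\,\frac{\log r}{r_0}1_{\{\lambda<s\}},\tag{S.11}$$
where $C$ does not depend on $\eta$.

*Step 3: combination.* We have $R=(r/A)P_0q$ and $|P_0q-A|\lesssim\varrho+r_0^{-1/2}$. Moreover,
$$P^s(\hbar^2/q)=P^s\{(\hbar-q)^2/q\}+2A-P_0q+O(s).$$
Together with (S.4), (S.9) and (S.11), this shows that
$$\frac{R\cdot\mathrm{MSE}}{A^2}-1=\{a\varrho^2+\Delta^T\Gamma\Delta+o(\varrho^2+r_0^{-1})\}\log\frac1{\lambda\vee s}+O\Big(\eta\,\frac{\log r}{r_0}1_{\{\lambda<s\}}\Big).$$
If $\lambda\ge s$, the logarithm here differs from the one in (4) by $O(1)$. If $\lambda<s$, both logarithms lie between $(1-\eta)\log r-O(1)$ and $\log r$. Letting $\eta\to0$ proves (4).

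The last assertion follows because $\varrho^2\log(1/\varrho)\to0$ and $\xi^T\Gamma\xi>0$ almost surely. ∎

*Proof of Theorem 2.* It suffices to obtain the limit $N\{0,W_*+\gamma\Xi(v)\}$ along deterministic sequences of good pilots with $\sqrt{r_0}\Delta\to v$ and $\omega\to0$. Now take
$$s=r^{-1/2}(r_0\wedge\log r)^{-1/4}.$$
Since $rs^2\to0$, no heavy record is retained with probability tending to one. We also have $\sqrt r\,ES^\circ\to0$ and $E\|Y^\circ\|^2\to0$.

Expand $e^2=u^2+2uD+D^2$. Using (S.3) and $\log(1/s)\sim\frac12\log r$, we find
$$r\operatorname{Var}(S^\circ)=A\,P^s(e^2xx^T/q)+o(1)\longrightarrow A\,P_0\frac{|e|xx^T}h+\gamma A\int(\dot\psi\,x^Tv)^2\frac{xx^T}h\,d\nu .$$
Lyapunov's condition holds because
$$r^{-1/2}P^s(|e|^3/q^2)\lesssim r^{-1/2}(1+r_0^{-3/2}/s)\to0.$$
The central limit theorem and Lemma S.2(b) complete the proof. ∎

### S.1.3 Proofs of Theorems 3(ii) and 4

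*Proof of Theorem 3(ii).* The safeguard ensures that $\varrho\le\phi\lesssim r_0(1+|y|)$, so pilots that are not good contribute negligibly. On the event that the pilot is good, $Pq=A+o(1)$. By (S.6), both $(Pq-A)^2$ and $\|\Delta\|^2+\omega^2$ have expectation $O(1/r_0)$ on that event.

Here $\lambda^2=o(1/r_0)$ and $\log(1/\lambda)\sim\frac12\log r_0$. Insert (S.4), with $s=0$, into (S.1), take expectations, and use (S.7). ∎

*Proof of Theorem 4.* Write $\phi_i=Np_i/r$ and $q_i=A\phi_i$. Let $t(i)=t_k$ for $n_k<i\le n_{k+1}$, and $t(i)=t_1$ for $i\le n_1$.

*Step 1: moments.* Consider the fit to the first $n$ records, where $t=rn/N\ge t_1$. All rules used so far satisfy $\phi_i\ge(t\log t)^{-1/2}$. Hence (S.2) gives the crude bound
$$\|Y\|_j+\|X\|_j\lesssim t^{-1/5}\quad\text{for every }j.$$
So the fit is good except with probability negligible at size $t$. By the safeguard, the remaining fits contribute negligibly to all moments below.

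Apply Lemma S.1(a) with this crude bound on $\Delta$. For $i\le n$ and $j\ge3$, it gives
$$\|P(e^2/\phi_i)\|_j\lesssim1+t(i)^{-2/5}\log t(i)\lesssim1,\qquad\|P(1/\phi_i)\|_j\lesssim\log t,$$
$$EP(|e|^j/\phi_i^{j-1})\lesssim1+t(i)^{-j/5}\{t(i)\log t(i)\}^{j/2-1}\lesssim t^{j/2-1},$$
$$EP(\phi_i^{1-j})\lesssim(t\log t)^{j/2-1}.$$
A second application of (S.2) now yields
$$\|S\|_j+\|X\|_j\lesssim t^{-1/2},\qquad\|Y\|_j\lesssim\{(\log t)/t\}^{1/2}.\tag{S.12}$$
By (S.6), on good fits $\omega$ has $L^j$ norm $O(t^{-1/2})$ under L-optimality and $O[\{(\log t)/t\}^{1/2}]$ under A-optimality.

*Step 2: covariance of the fits.* Suppose that $|f|\lesssim|e|(1+|e|)$. For a good fit, Lemma S.1(a) gives
$$|P(f/q)-P(f/\hbar)|\lesssim P\{(1+|e|)|\hbar-q|/q\}\lesssim(\|\Delta\|+\lambda)\log(1/\lambda)+\omega.$$
Consequently,
$$\|P(f/q_i)-P(f/\hbar)\|_2\lesssim t(i)^{-1/2}\log t(i).\tag{S.13}$$
Take $f$ to be an entry of $e^2xx^T$ and average over $i\le n$. This shows that $tE(SS^T)\to A\,P(|e|xx^T/h)$ as $t\to\infty$. By (S.12) and Lemma S.2(c) with $M=\Gamma^{1/2}$,
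$$tE\,\Delta^T\Gamma\Delta=\kappa_*+o_\varepsilon(1).$$

*Step 3: the variance criterion.* Under L-optimality, (S.4) now gives
$$E\,\mathcal D(q_i)=\Big\{\frac{A\kappa_*}2+o_\varepsilon(1)\Big\}\frac{\log t(i)}{t(i)}\quad\text{as }t(i)\to\infty.$$
Under either criterion, Lemma S.1(a) gives $E\mathcal D(q_i)\lesssim\{\log t(i)\}/t(i)$ for all $i$.

Since $t_{k+1}/t_k\to1$,
$$\frac1N\sum_i\frac{\log t(i)}{t(i)}\sim\frac1r\int_1^r\frac{\log t}t\,dt=\frac{(\log r)^2}{2r}.$$
The definitions of $R$ and $V$ give the identity
$$\frac{rV}{A^2}+\frac Rr-2=\frac1{NA}\sum_iE\,\mathcal D(q_i)=:\bar{\mathcal D}.$$
Also, $\delta:=R/r-1$ satisfies
$$|\delta|\le\frac1{NA}\sum_iEP|q_i-\hbar|\lesssim\{(\log r)/r\}^{1/2}.$$
Therefore $RV/A^2-1=(1+\delta)\bar{\mathcal D}-\delta^2$. This proves the assertions about $R$ and $V$.

*Step 4: the MSE.* Apply Lemma S.2(c) to the final fit. By (S.12), the remainder has expectation $O(r^{-2}\log r)$. It remains to bound $E(Y^1Y^2Y^3)$, where $Y^1,Y^2$ are coordinates of $S$ and $Y^3$ is a coordinate of $Y$.

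Write $Y^l=\sum_i\xi^l_i$, with martingale differences $\xi_i^l=w_if_l(Z_i)-Pf_l/N$ and partial sums $Y^l_i$. Then
$$E(Y^1Y^2Y^3)=\sum_iE(\xi_i^1\xi_i^2\xi_i^3)+\sum_{\rm cyclic}\sum_iE\{Y^1_{i-1}E_{i-1}(\xi_i^2\xi_i^3)\}.$$
Lemma S.1(a) and (S.12) give $EP\{e^2(1+|e|)/q_i^2\}\lesssim1$, so the first sum is $O(r^{-2})$.

In the second sum,
$$E_{i-1}(\xi_i^l\xi_i^{l'})=\frac A{Nr}P(f_lf_{l'}/q_i)-\frac{Pf_l\,Pf_{l'}}{N^2}.$$
Every pair contains a coordinate of $ex$, so (S.13) applies to $f_lf_{l'}$. The partial sums have mean zero, so we may subtract deterministic terms from these conditional covariances. Their $L^2$ norms are at most $\|Y\|_2$. The second sum is therefore at most a constant times
$$\Big(\frac{\log r}r\Big)^{1/2}\frac1{Nr}\sum_i\frac{\log t(i)}{t(i)^{1/2}}\lesssim\frac{(\log r)^{3/2}}{r^2}.$$
Since $E\|LS\|^2=V$, the proof is complete. ∎

### S.1.4 Proofs of Theorems 3(i) and 5

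Let $g$ be a bounded $\mathbb R^d$-valued function with $P_0g=0$. Put
$$dP_\theta=(1+\theta^Tg)\,dP_0,\qquad\theta\in\Theta=[-\varepsilon',\varepsilon']^d.$$
For small $\varepsilon'$ these laws belong to $\mathcal N_\varepsilon$. A subscript $\theta$ denotes evaluation at $P_\theta$. By the implicit function theorem, $\beta_\theta$ and $h_\theta$ are continuously differentiable in $\theta$. The derivative of $\beta_\theta$ at zero is
$$B=\Sigma^{-1}P_0(exg^T).$$
Define
$$\mathcal L_\theta(\phi)=2\big[\{1+\mathcal E_\theta(\phi)\}^{1/2}-1\big],$$
so that $0\le\mathcal L_\theta\le\mathcal E_\theta$.

Below, $H$ is either a pilot or a history of Algorithm 1. Its likelihood ratio against $\theta=0$ is a finite product of affine functions of $\theta$, each bounded away from zero and infinity. Thus the van Trees inequality (Gill and Levit, 1995) applies in the following form. Let $I(\theta)$ be the Fisher information of $H$, and let $\theta$ have a smooth, compactly supported prior density with finite information $I_{\rm pr}$. For a statistic $T$, a continuously differentiable real function $G$, and any vector $v$,
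$$E\{T-G(\theta)\}^2\ge2v^TE\nabla G(\theta)-v^T\{EI(\theta)+I_{\rm pr}\}v.\tag{S.14}$$

**Lemma S.3.** *Fix $g$ and a positive definite matrix $J$. Suppose that $I(\theta)\preceq tJ$ on $\Theta$. Then every positive function $\phi$ chosen from $H$ satisfies*
$$\frac1{|\Theta|}\int_\Theta E_\theta\,\mathcal L_\theta(\phi)\,d\theta\ge\Big\{\frac12\operatorname{tr}(\Gamma BJ^{-1}B^T)-o_{\varepsilon'}(1)\Big\}\frac{\log t}t$$
*as $t\to\infty$. The error term is uniform in $H$ and $\phi$.*

*Proof.* Let $\alpha=t^{-1/2}(\log t)^{1/4}$. Fix $\theta'$ such that the window $\theta'+[-\alpha,\alpha]^d$ lies in $\Theta$. Put a prior on this window by translating and rescaling a fixed smooth density with finite information. Then $\|I_{\rm pr}\|\lesssim\alpha^{-2}=o(t)$.

We may assume that $P_0\phi<\infty$ almost surely, since otherwise the left side is infinite. Rescale $\phi$ to a function $q$ with $P_{\theta'}q=A_{\theta'}$; this does not change $\mathcal E_\theta$. For $\theta$ in the window,
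$$|dP_\theta/dP_{\theta'}-1|\lesssim\alpha,\qquad|\hbar_\theta-\hbar_{\theta'}|\lesssim\alpha(1+|e'|),$$
where $e'$ is the residual at $\beta_{\theta'}$. It follows that $|P_\theta q-A_\theta|\lesssim\alpha$.

Consider the set
$$\mathcal S=\{z:\ \alpha\log t\le|e'(z)|\le1/\log t\}.$$
For $z\in\mathcal S$, the value $\hbar_\theta(z)$ lies in the interval $\hbar_{\theta'}(z)\pm C\alpha$ throughout the window. Every point of this interval is $\{1+o(1)\}\hbar_{\theta'}(z)$. Let $\bar q(z)$ be the projection of $q(z)$ onto the interval. It is a statistic, because it does not depend on $\theta$.

The map $v\mapsto(\hbar_\theta-v)^2/v$ decreases for $v<\hbar_\theta$ and increases for $v>\hbar_\theta$, so the projection cannot increase it. Hence
$$\mathcal D_\theta(q)\ge\{1-o_{\varepsilon'}(1)\}K_\theta,\qquad K_\theta=\int_{\mathcal S}\frac{(\bar q-\hbar_\theta)^2}{\hbar_{\theta'}}\,dP_0.$$
Since $K_\theta\lesssim\alpha^2\log t\to0$, identity (S.1) and an expansion of the square root give
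$$\mathcal L_\theta(\phi)\ge\{1-o_{\varepsilon'}(1)\}K_\theta/A-C\alpha^2.\tag{S.15}$$

For $z\in\mathcal S$, the residual has the same sign throughout the window. Thus, uniformly in such $z$,
$$\nabla_\theta\hbar_\theta(z)=\zeta(z)+o_{\varepsilon'}(1),\qquad\zeta=-\operatorname{sign}(e')\,h\,\dot\psi\,B^Tx.$$
Any dependence of $h_\theta$ on $\theta$ contributes only $O(|e'|)=o(1)$ here. Apply (S.14) with $T=\bar q(z)$, $G(\theta)=\hbar_\theta(z)$ and $v=J^{-1}\zeta(z)/t$. This gives
$$E\{\bar q(z)-\hbar_\theta(z)\}^2\ge\{\zeta(z)^TJ^{-1}\zeta(z)-o_{\varepsilon'}(1)\}/t.$$

Now integrate over $\mathcal S$ using Assumption 2. The integral of $du/|u|$ over $\alpha\log t\le|u|\le1/\log t$ is asymptotic to $\log t$. Therefore
$$EK_\theta\ge\Big\{\int h\dot\psi^2\,x^TBJ^{-1}B^Tx\,d\nu-o_{\varepsilon'}(1)\Big\}\frac{\log t}t.$$
The integral on the right equals $\frac A2\operatorname{tr}(\Gamma BJ^{-1}B^T)$. Since $\alpha^2=o\{(\log t)/t\}$, (S.15) proves the desired bound under the prior on each window.

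Finally, average $\theta'$ uniformly over its admissible cube. The resulting density of $\theta$ is at most $\{1+o(1)\}/|\Theta|$. As $\mathcal L_\theta\ge0$, the lemma follows. ∎

*Proof of Theorem 3(i).* The pilot has information $r_0P_0\{gg^T/(1+\theta^Tg)\}$. For $\eta>0$ and small $\varepsilon'$, this is at most $r_0J$ with $J=P_0(gg^T)+\eta I$. Letting $\varepsilon'\to0$ in Lemma S.3 bounds the limit inferior in the theorem from below by $\frac12\operatorname{tr}(\Gamma BJ^{-1}B^T)$.

Now let bounded centered functions $g$ tend to $\Sigma^{-1}ex$ in $L^2(P_0)$, and let $\eta\to0$. Both $B$ and $J$ tend to $W_0$, so the bound tends to $\kappa_0/2$. ∎

*Proof of Theorem 5.* We may restrict attention to a subsequence along which
$$\sup_{P\in\mathcal N_\varepsilon}(RV/A^2-1)\lesssim(\log r)^2/r,$$
since the theorem is trivial if the limit inferior is infinite.

*Step 1: a small excess limits the information.* Work under $P=P_\theta$ and put $\chi=A/(NV)$. Expanding the square gives
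$$\sum_{i=1}^NE\,P\frac{(p_i-\chi\hbar)^2}{p_i}=R-\frac{A^2}V\lesssim(\log r)^2.$$
In particular, $\chi NA=A^2/V\sim r$.

Let $t=rn/N\ge(\log r)^3$ and $G_n=\sum_{i\le n}EP|p_i-\chi\hbar|$. The Cauchy–Schwarz inequality gives
$$G_n^2\lesssim(\log r)^2(G_n+\chi nA).$$
Hence $G_n=o(t)$, uniformly in $\theta$ and in such $n$.

With $g_\theta=g/(1+\theta^Tg)$, the Fisher information of $H_n$ is
$$I(\theta)=\sum_{i\le n}E\Big[P(p_ig_\theta g_\theta^T)+\frac{P(p_ig_\theta)P(p_ig_\theta)^T}{1-Pp_i}\Big],$$
where $0/0=0$. The second term is the information in the event that a record is discarded. Since $Pg_\theta=0$, we have $\|P(p_ig_\theta)\|\lesssim\min(Pp_i,1-Pp_i)$. The second term is therefore at most a constant times
$$(Pp_i)^2\le2(\chi A)^2+2P|p_i-\chi\hbar|.$$
Its expected sum is $O(tr/N+G_n)=o(t)$. The first terms sum to $\chi nP(\hbar g_\theta g_\theta^T)+O(G_n)$.

Consequently, for $\eta>0$, small $\varepsilon'$ and large $r$,
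$$I(\theta)\preceq tJ,\qquad J=P_0(\hbar gg^T)/A+\eta I,$$
where $J$ is evaluated at $P_0$.

*Step 2: summation over the scan.* The Cauchy–Schwarz inequality gives
$$(RV)^{1/2}\ge\frac1N\sum_iE\{Pp_i\cdot P(\hbar^2/p_i)\}^{1/2}.$$
Therefore, under every $P_\theta$,
$$\frac{RV}{A^2}-1\ge2\Big\{\frac{(RV)^{1/2}}A-1\Big\}\ge\frac1N\sum_iE_\theta\,\mathcal L_\theta(p_i).$$
Average over $\Theta$ and apply Lemma S.3 to $p_{n+1}$ for each $n<N$ with $rn/N\ge(\log r)^3$. We have
$$\frac1r\int_{(\log r)^3}^r\frac{\log t}t\,dt\sim\frac{(\log r)^2}{2r}.$$
Letting $\varepsilon'\to0$, we conclude that the limit inferior in the theorem is at least $\frac14\operatorname{tr}(\Gamma BJ^{-1}B^T)$.

*Step 3: the least favorable direction.* All quantities are now evaluated at $P_0$. The function $g_*=\Sigma^{-1}ex/\hbar$ is bounded, and $P_0(\hbar g_*g_*^T)=W_*/A$. It need not have mean zero, so we center it using records with small residuals. For small $v>0$, let
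$$c_v=P_0\big(1_{\{|e|\ge v\}}/\hbar\big),\qquad k_v=\frac{1_{\{|e|\ge v\}}}{c_v\hbar},\qquad g=g_*-k_v\,P_0g_*.$$
Then $g$ is bounded and $P_0g=0$.

Because $\nu\ne0$, we have $c_v\to\infty$ as $v\to0$. Hence $P_0(\hbar k_v^2)=1/c_v\to0$. It follows that both $B=P_0(\hbar g_*g^T)$ and $P_0(\hbar gg^T)$ tend to $W_*/A$. Letting $v\to0$ and $\eta\to0$ gives $BJ^{-1}B^T\to W_*$, so the lower bound tends to $\kappa_*/4$. ∎
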